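\documentclass[times,onecolumn,final]{elsarticle}
\usepackage{url,amssymb,amsfonts,amsmath,amsthm}
\usepackage{thmtools,thm-restate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Dcov}{\texttt{Dcov}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}
\title{Universally Consistent K-Sample Tests at No Cost in Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Replacing a classical K-sample test by a universally consistent one normally loses power against some alternatives. We prove that for the Kruskal--Wallis test, which includes the two-sided Wilcoxon test, the loss can be exactly zero. Take any dependence measure between the ranks and the group labels of $n$ observations. For every sufficiently large $n$, there is a randomized rank test with exactly the size of the Kruskal--Wallis test and at least its power against every continuous alternative, which also rejects whenever the permutation p-value of the dependence measure is at most $n^{-\gamma}$. The constant $\gamma$ does not depend on the measure. With distance covariance, this test is universally consistent and detects all differences larger than a constant times $\sqrt{\log n/n}$. Both the polynomial level and this detection rate are optimal up to constants, even among tests that use more than the ranks.
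\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider $K$ independent samples of sizes $n_1,\ldots,n_K$, drawn from continuous distributions $F_1,\ldots,F_K$ on the real line, and let $n=\sum_k n_k$. The hypotheses of interest are
\begin{align*}
H_0 &: F_1=\cdots=F_K,\\
H_A &: F_k\neq F_l \text{ for some } k,l.
\end{align*}
The standard nonparametric procedure is the Kruskal--Wallis test \cite{KW}, which for $K=2$ is the two-sided Wilcoxon--Mann--Whitney test. It is powerful against location shifts. However, it can be biased \cite{Sugiura}, and it is inconsistent against alternatives as simple as two centered normals with different variances; see \cite{Grendar} for a recent discussion.

Many tests are consistent against every alternative \cite{Lehmann51,Kiefer,Heller}. Panda et al.~\cite{Panda} obtain such tests by measuring the dependence between the pooled data and the group labels, for instance with distance covariance (\Dcov) \cite{Szekely}. Their simulations display a trade-off: the methods that do best on a mean difference are not the best on a variance difference. Asymptotic theory points the same way, since a test can have high local power in only finitely many directions \cite{Janssen}. This leaves a basic question. Must a user of the classical test give up anything in order to become universally consistent?

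The closest earlier idea is the power enhancement principle of Fan, Liao and Yao \cite{Fan}, studied further by Kock and Preinerstorfer \cite{Kock}. One rejects if either the original test or a second test of vanishing size rejects. This costs nothing in the limit, but at each $n$ it increases the size, and raising the critical value to compensate gives up the guarantee on power.

We establish an exact form of power enhancement. Any rank event of null probability at most $n^{-\gamma}$ can be made part of the rejection region of a test that has the Kruskal--Wallis size and loses no power anywhere. We also prove a converse, which identifies $\sqrt{\log n/n}$ as the order of the smallest differences that can be detected for free. A by-product is that the two-sided Wilcoxon test is inadmissible among rank tests in large samples, a question raised in \cite[Section 6.9]{TSH}. Inadmissibility alone would allow the gain to be exponentially small at every alternative, and our subject is how large the gain can be. Li \cite{Li} reports admissibility of the Wilcoxon and Kruskal--Wallis tests, citing exponential-family and multinomial results \cite{Matthes,Brown}. Arguments through multinomial submodels need distributions with atoms, which the continuous model here excludes.

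\section{Method and Theory}

We begin with notation for rank tests and state the main theorem. We then apply it to dependence measures and determine the best possible detection rate. The appendix contains all proofs.

\subsection{Review of Rank Tests}

Sort the pooled sample and record the group labels in that order. This gives a word $w=w_1\cdots w_n$ in the set $\W$ of words with $n_k$ copies of the letter $k$. A \emph{rank test} is a function $\psi:\W\to[0,1]$, the probability of rejection. Under $H_0$ the word is uniform on $\W$, so the size of $\psi$ is its average $\avg{\psi}$ over $\W$. Its power at $F=(F_1,\ldots,F_K)$ is written $\E_F\psi$. Put $\pi_k=n_k/n$ and
\[
T_k(w)=\sum_{i:\,w_i=k}\Big(i-\frac{n+1}{2}\Big),\qquad
S_k(t)=\#\{i\le t: w_i=k\}-t\pi_k,\qquad
\|T\|^2=\frac{12}{n(n+1)}\sum_{k=1}^K\frac{T_k^2}{n_k}.
\]
The Kruskal--Wallis test $\varphi$ equals $1$ when $\|T\|>c_n$ and $0$ when $\|T\|<c_n$. It may randomize when $\|T\|=c_n$.

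Throughout, $K\ge2$ is fixed, $\min_k\pi_k\ge\pi_0>0$, and $1/c_0\le c_n\le c_0$. The last condition covers the exact and the chi-square critical values at any fixed level in $(0,1)$. A \emph{constant} depends only on $K$, $\pi_0$ and $c_0$. A test \emph{dominates} $\varphi$ if its rejection probability is at most that of $\varphi$ under every null distribution and at least that of $\varphi$ under every alternative.

\subsection{Exact Power Enhancement}

\begin{restatable}{theorem}{thmOne}
\label{thm1}
There are constants $\gamma$ and $n_0$ with the following property. If $n\ge n_0$ and $E\subset\W$ has null probability at most $n^{-\gamma}$, then there is a rank test $\psi$ such that
\[
\psi=1\text{ on }E,\qquad \avg{\psi}=\avg{\varphi},\qquad
\E_F\psi\ge\E_F\varphi\ \text{ for all continuous }F_1,\ldots,F_K.
\]
The inequality is strict if the $F_k$ are not all equal and have positive densities on a common interval.
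\end{restatable}

The comparison has no error term, and $E$ is arbitrary. Informally, the room for improvement comes from the fact that ranks are noisy versions of population quantiles. Because of this noise, even a location shift makes words with large $\sum_{k,t}S_k(t)^2$ slightly more likely than other words with the same rank sums. We can therefore exchange words just outside the acceptance region for better ones just inside it. The work lies in making the exchange favorable under all alternatives at once, and in doing it with polynomially small rather than exponentially small probability.

\subsection{Sample Method}

Combining Theorem~\ref{thm1} with the label encoding of \cite{Panda} gives the following procedure.

\begin{itemize}
\item \textbf{Input}: The $K$ samples and any sample dependence measure $\tau_n$.
\item \textbf{Sample Transformation}: Sort the pooled data. Let $\mathbf{U}=(1,\ldots,n)^T$ hold the ranks, and let row $i$ of $\mathbf{V}\in\mathbb{R}^{n\times K}$ be the one-hot encoding of $w_i$.
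\item \textbf{Permutation Test}: Let $\mathrm{pval}(w)$ be the fraction of all row permutations of $\mathbf V$ whose statistic is at least $\tau_n(\mathbf U,\mathbf V)$, and let $E=\{w:\mathrm{pval}(w)\le n^{-\gamma}\}$.
\item \textbf{Output}: Reject with probability $\psi(w)$, where $\psi$ is the test of Theorem~\ref{thm1} for this $E$.
\end{itemize}

The set $E$ has null probability at most $n^{-\gamma}$, so the output dominates $\varphi$ whatever the choice of $\tau_n$.

\subsection{Sample Properties}

Let $\bar F=\sum_k\pi_kF_k$, and measure the departure from $H_0$ by
\[
\operatorname{dist}(F)^2=\sum_{k=1}^K\int(F_k-\bar F)^2\,d\bar F .
\]

\begin{restatable}{theorem}{thmTwo}
\label{thm2}
Let $\psi$ be the output of the method with $\tau_n=\Dcov_n$. Then $\psi$ dominates $\varphi$ for $n\ge n_0$, and for some constant $C$,
\[
\inf\big\{\E_F\psi:\ \operatorname{dist}(F)\ge C\sqrt{\log n/n}\big\}\to1 .
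\]
In particular, $\psi$ is consistent against every fixed continuous alternative.
\end{restatable}

More generally, whatever some rank test can detect is detected for free with a logarithmic factor more data.

\begin{corollary}
\label{cor1}
Suppose a rank test for group sizes $n_1',\ldots,n_K'$ has size at most $1/3$ and power at least $2/3$ on a class $\mathcal F$. If $n\ge n_0$ and $n_k\ge Cn_k'\log n$ for all $k$, where $C$ is a suitable constant, then some rank test dominates $\varphi$ and has power at least $1-n^{-\gamma}$ on $\mathcal F$.
\end{corollary}

Without the requirement of domination, K-sample Cram\'er--von Mises tests \cite{Kiefer} are consistent as soon as $\sqrt n\operatorname{dist}(F)\to\infty$. The next result shows that the extra factor $\sqrt{\log n}$ in Theorem~\ref{thm2} is unavoidable.

\begin{restatable}{theorem}{thmThree}
\label{thm3}
Let $\psi$ be any test that dominates $\varphi$, not necessarily a rank test, and let $\E_0$ refer to the null distribution that is uniform on $(0,1)$. Then, for constants $c,C>0$,
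\[
\E_0|\psi-\varphi|\le Cn^{-1/4}.
\]
Moreover, there are alternatives $F^{(n)}$ with $\operatorname{dist}(F^{(n)})\ge c\sqrt{\log n/n}$ such that $\E_{F^{(n)}}\psi-\avg{\varphi}\to0$ for every sequence of dominating tests.
\end{restatable}

Taking $E$ inside the acceptance region shows that Theorem~\ref{thm1} fails for $\gamma<1/4$. Thus a polynomially small level is both sufficient and necessary. We do not determine the best exponent.

\section{Examples}

Let $K=2$, let $F_1$ be standard normal, and let $\psi$ be the test of Theorem~\ref{thm2}, with $n\ge n_0$. In the three settings simulated in \cite{Panda}, the theorems give the following comparisons with the Wilcoxon test.
\begin{enumerate}
\item \textbf{Sample Size Difference}: If $F_2=F_1$, the two tests have the same rejection probability, whether or not $n_1=n_2$.
\item \textbf{Mean Difference}: If $F_2=\mathrm{Normal}(\mu,1)$ with $\mu\ne0$, then $\psi$ is strictly more powerful, however small or large $\mu$ is.
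\item \textbf{Variance Difference}: If $F_2=\mathrm{Normal}(0,\sigma^2)$ with $\sigma^2\ne1$, then $n^{-3/2}T_1$ is centered and asymptotically normal, so the Wilcoxon power stays bounded away from one. The power of $\psi$ tends to one.
\end{enumerate}

These results settle what is possible, but they do not provide a practical algorithm. The test $\psi$ is randomized, its construction sums over exponentially many words, and the values of $\gamma$ and $n_0$ given by the proof are very large. For this reason we report no simulations.

\begin{thebibliography}{99}
\bibitem{Brown} L.~D. Brown. Admissibility in discrete and continuous invariant nonparametric estimation problems and in their multinomial analogs. \emph{Ann. Statist.} 16, 1988.
\bibitem{Fan} J.~Fan, Y.~Liao, J.~Yao. Power enhancement in high-dimensional cross-sectional tests. \emph{Econometrica} 83, 2015.
\bibitem{Grendar} M.~Grendar. Detection coherence of tests. arXiv:2608.11177, 2026.
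\bibitem{Heller} R.~Heller, Y.~Heller, S.~Kaufman, B.~Brill, M.~Gorfine. Consistent distribution-free K-sample and independence tests for univariate random variables. \emph{J. Mach. Learn. Res.} 17, 2016.
\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{Janssen} A.~Janssen. Global power functions of goodness of fit tests. \emph{Ann. Statist.} 28, 2000.
\bibitem{Kiefer} J.~Kiefer. K-sample analogues of the Kolmogorov--Smirnov and Cram\'er--v.~Mises tests. \emph{Ann. Math. Statist.} 30, 1959.
\bibitem{Kock} A.~B. Kock, D.~Preinerstorfer. Power in high-dimensional testing problems. \emph{Econometrica} 87, 2019.
\bibitem{KW} W.~H. Kruskal, W.~A. Wallis. Use of ranks in one-criterion variance analysis. \emph{J. Amer. Statist. Assoc.} 47, 1952.
\bibitem{Lehmann51} E.~L. Lehmann. Consistency and unbiasedness of certain nonparametric tests. \emph{Ann. Math. Statist.} 22, 1951.
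\bibitem{TSH} E.~L. Lehmann, J.~P. Romano. \emph{Testing Statistical Hypotheses}, 3rd ed. Springer, 2005.
\bibitem{Li} S.-C. Li. The admissibility of some nonparametric tests, 1997. \url{https://koreascience.or.kr/article/JAKO199711920522106.pub}.
\bibitem{Matthes} T.~K. Matthes, D.~R. Truax. Tests of composite hypotheses for the multivariate exponential family. \emph{Ann. Math. Statist.} 38, 1967.
\bibitem{McDiarmid} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.
\bibitem{Panda} S.~Panda, C.~Shen, R.~Perry, J.~Zorn, A.~Lutz, C.~E. Priebe, J.~T. Vogelstein. Universally consistent K-sample tests via dependence measures. arXiv:1910.08883.
\bibitem{Ree} R.~Ree. Lie elements and an algebra associated with shuffles. \emph{Ann. of Math.} 68, 1958.
\bibitem{Sugiura} N.~Sugiura. An example of the two-sided Wilcoxon test which is not unbiased. \emph{Ann. Inst. Statist. Math.} 17, 1965.
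\bibitem{Szekely} G.~J. Sz\'ekely, M.~L. Rizzo, N.~K. Bakirov. Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.} 35, 2007.
\end{thebibliography}

\clearpage
\appendix
\renewcommand{\theequation}{E\arabic{equation}}
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Theorem Proofs}

Below, $c$ and $C$ are positive constants that may change between occurrences, and $n$ is large. A quantity is \emph{negligible} if it is $O(n^{-a})$ for every fixed $a$. Lemmas~\ref{block}--\ref{lever} are inequalities for parts of a word. Lemma~\ref{core} combines them into an exchange across the critical boundary, and Lemma~\ref{pay} uses the result to pay for $E$.

\subsection{Words and Integrals}

For any word $v$, define $T(v)$ and $S_k(t)$ using its own length $|v|$ and letter counts. Put $D(v)=\max_{k,t}|S_k(t)|$. Since $T_k=-\sum_tS_k(t)$, we have $|T_k(v)|\le |v|D(v)$. For an interval $J$, let
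\[
I_J(v)=\int_{z_1<\cdots<z_{|v|}\text{ in }J}\ \prod_i dF_{v_i}(z_i),\qquad I=I_{\mathbb R},\qquad L(v)=|v|!\,I(v).
\]
We identify functions and distributions on words with formal linear combinations of words, and extend $I_J$ linearly. For $f$ on $\W$,
\[
\E_Ff=I(f)\prod_kn_k!=\avg{fL}.
\]
Write $f\succeq0$ if $\E_Ff\ge0$ for all continuous $F$. To verify this we may assume that each $F_k$ gives positive mass to every interval, by mixing with a normal distribution and taking a limit. We assume this in Lemmas~\ref{block}--\ref{core}. If several subwords are singled out, no two of them adjacent, then fixing the $z_i$ of all other letters confines each subword to its own interval $J$. The remaining integral is the product of the corresponding $I_J$.

For continuous distributions $F,G$, let $\kappa(F,G)=\int(F-G)^2dG=\int(F-G)^2dF$. Let $P(v)$ be the probability that two draws from $F$, labeled $1$, and two from $G$, labeled $2$, give the word $v$. Then
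\begin{equation}
\label{facts}
P(1122)+P(2211)=\tfrac13+2\kappa,\qquad |P(v)-\tfrac16|\le C\sqrt\kappa,\qquad \sup|F-G|^3\le3\kappa .
\end{equation}
The identity is due to Lehmann \cite{Lehmann51}. For the second statement, replace $F$ by $G$ one variable at a time and integrate that variable between its neighbors. The error is at most $C\int|F-G|\,d(F+G)$. For the third, if $(F-G)(z)=\delta>0$, then $(F-G)(x)\ge\delta-(G(x)-G(z))$ for $x>z$, and $G$ has mass at least $\delta$ there. Hence $\kappa\ge\delta^3/3$. The other sign is symmetric.

\subsection{Blocks, Switches and Levers}

Let $\nu=(-1,1,0,\ldots,0)\in\mathbb R^K$. For $\theta\in\mathbb R^K$, always write $\vartheta=\theta\cdot\nu=\theta_2-\theta_1$.

A \emph{block} is a subword of length $m$ with prescribed letter counts $m_k\ge\pi_0m/2$. Let $\mathcal V$ be the set of its arrangements. A \emph{marking} of $v\in\mathcal V$ selects two $1$s and two $2$s, and leaves a word $v^\circ$ of length $m-4$. Let $h=2/3$ if the marked letters read $1122$ or $2211$, and $h=-1/3$ otherwise. Given a cutoff $D_0\in(0,\infty]$, let $\mathcal C$ be the event $D(v^\circ)\le D_0$. Let $r(v)$ and $q(v)$ be the averages of $1_{\mathcal C}$ and $h1_{\mathcal C}$ over all markings of $v$. Finally, put
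\[
\partial=\{v:|D(v)-D_0|\le20\},\qquad [f]=\sum_{v\in\mathcal V}f(v)I_J(v)e^{-\theta\cdot T(v)} .
\]
When $D_0=\infty$, we have $r=1$ and $\partial=\emptyset$.

\begin{lemma}
\label{block}
Let $m$ exceed a suitable constant.
\begin{itemize}
\item[(a)] We have $\sum_vq(v)=0$ and $|q|\le r\le1$. Outside $\partial$, we have $r=1\{D(v)\le D_0\}$ and $q\ge-Cr/m$.
\item[(b)] There is a constant $\vartheta_0\in(0,1)$ such that, for all $F$, $J$ and $\theta$ with $|\vartheta|\le\vartheta_0$,
\[
[q]\ge c\min(m\vartheta^2,1)\big([r]-Cm[1_\partial]\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) For a uniform word and marking, $h$ is centered and independent of $v^\circ$, so $\sum q=0$. Since $|D(v)-D(v^\circ)|\le12$, outside $\partial$ either every marking satisfies $\mathcal C$ or none does. In the first case, apply \eqref{facts} to the uniform distributions on the unions of the intervals $[i-1,i]$ with $v_i=1$ and with $v_i=2$. The mean of $h$ is nonnegative. With probability $1-O(1/m)$ the four draws lie in distinct intervals, and the conditional mean of $h$ is then $q(v)$. Thus $q(v)\ge-C/m$.

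(b) Draw $m_k$ points from $F_k$ conditioned on $J$, for each $k$, and reweight their joint law by $e^{-\theta\cdot T}$. Expectation under the normalized law is a positive multiple of $[\,\cdot\,]$. If point $z_i$ has label $k_i$, then
\[
\theta\cdot T=\tfrac12\sum_{i<j}(\theta_{k_i}-\theta_{k_j})\operatorname{sgn}(z_i-z_j).
\]
So the points interact in pairs, and points with equal labels do not interact. By exchangeability we may mark the first two points of each of the labels $1$ and $2$.

\emph{Step 1.} Given the unmarked points, the marked ones have a product law $\tilde F^{\otimes2}\otimes\tilde G^{\otimes2}$ reweighted by $e^{-\vartheta W}$, where $W\in[-2,2]$ is $T_2$ of the marked word. Put $\tilde\kappa=\kappa(\tilde F,\tilde G)$. Under the product law, \eqref{facts} gives $\E h=2\tilde\kappa$ and $|\E hW|\le C\sqrt{\tilde\kappa}$, because $hW$ averages to zero over the six words. Hence
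\[
\E he^{-\vartheta W}\ge2\tilde\kappa-C|\vartheta|\sqrt{\tilde\kappa}-C\vartheta^2\ge\tilde\kappa-C\vartheta^2 .
\]
The normalizing factor lies in $[1/2,2]$ for small $\vartheta_0$. Under the reweighted law, therefore,
\begin{equation}
\label{step1}
\E(h\mid\text{unmarked points})\ge\tilde\kappa/2-C\vartheta^2 .
\end{equation}

\emph{Step 2.} Now condition on all points except the unmarked points $Y_1,\ldots,Y_{m_2-2}$ of label $2$. These are i.i.d.~from a law $G^*$ that differs from $\tilde G$ only through the two marked $1$s, so $d\tilde G/dG^*=1+O(\vartheta)$. Thus $\kappa^*=\kappa(\tilde F,G^*)$ satisfies
\begin{equation}
\label{compare}
\kappa^*\le C\tilde\kappa+C\vartheta^2 .
\end{equation}
Change coordinates so that $G^*$ is uniform on $(0,1)$. The measure $\tilde F(dz)$ is proportional to $\exp(\vartheta\,\#\{j:Y_j<z\})$ times a measure that does not depend on the $Y_j$. Let $\omega=\min(m\vartheta^2,1)$. We claim that, conditionally and for a constant $c_1>0$,
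\begin{equation}
\label{anti}
\PP(\kappa^*\ge c\,\omega)\ge c_1 .
\end{equation}

Let $\delta=\sup_z|\tilde F(z)-z|$, and let $\delta_0$ be a small constant. If $\E\delta\ge\delta_0$, then $\PP(\delta\ge\delta_0/2)\ge\delta_0/2$, and \eqref{anti} follows from \eqref{facts}. Suppose instead that $\E\delta<\delta_0$. Let $\mu$ be the mean of $\tilde F$, so that $(\mu-1/2)^2\le\kappa^*$. Let $\mu_j$ be the mean obtained when the factor from $Y_j$ is omitted. Then
\[
\mu-\mu_j=\vartheta\int_{Y_j}^1(z-\mu)\,d\tilde F(z)+O(\vartheta^2)
=\vartheta\Big(\tfrac12Y_j(1-Y_j)+O(\delta+|\vartheta|)\Big).
\]
As $\mu_j$ is independent of $Y_j$, the covariance of $\mu$ with $Y_j(1-Y_j)$ has absolute value at least $c|\vartheta|$ when $\delta_0$ and $\vartheta_0$ are small. Bessel's inequality gives $\operatorname{Var}\mu\ge cm\vartheta^2$. Changing one $Y_j$ changes $\mu$ by $O(\vartheta)$, so the bounded differences inequality \cite{McDiarmid} gives $\E(\mu-\E\mu)^4\le C(m\vartheta^2)^2$. Consequently $\E(\mu-1/2)^4\le C\{\E(\mu-1/2)^2\}^2$, and the Paley--Zygmund inequality proves \eqref{anti}.

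\emph{Step 3.} Keep the same conditioning and let $p=\PP(\mathcal C)$. Resampling one $Y_j$ changes $D(v^\circ)$ by at most one, so it can change $1_{\mathcal C}$ only if $v\in\partial$. The Efron--Stein inequality gives $p(1-p)\le m\PP(\partial)$. By \eqref{anti},
\[
\E\kappa^*1_{\mathcal C}\ge c\,\omega\,(c_1-(1-p))_+\ge c\,\omega\,p\,(c_1-(1-p))\ge c\,\omega\,(c_1p-m\PP(\partial)).
\]
Remove the conditioning. Since $\mathcal C$ depends only on the unmarked points, \eqref{step1} and \eqref{compare} give
\[
[q]\ge c\,\omega\,(c_1[r]-m[1_\partial])-C\vartheta^2[r].
\]
The last term is absorbed for large $m$ and small $\vartheta_0$, because $\vartheta^2\le\omega\max(1/m,\vartheta_0^2)$.
\end{proof}

Large values of $\vartheta$ need a different device. A \emph{switch} is a pair of subwords of length four whose first positions are $32$ apart. Let $\diamond=(12+21)/2$ be the uniform distribution on the words $12$ and $21$. The \emph{plain} filling of a switch puts $\diamond\diamond$ in both subwords. The \emph{active} filling $(v,v')$ is
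\[
(1111,2222),\quad(2222,1111),\quad(1122,1122),\quad(2211,2211)
\]
with probabilities $3/8,3/8,1/8,1/8$. Relative to its mean under the plain filling, $T$ is displaced by $\xi\nu$, where $\xi=64,-64,4,-4$ respectively.

\begin{lemma}
\label{switch}
For all $F$, all intervals $J,J'$ and all $\vartheta$,
\[
\E\, I_J(v)I_{J'}(v')e^{-\vartheta\xi}\ \ge\ I_J(\diamond\diamond)I_{J'}(\diamond\diamond)\exp\big(c|\vartheta|\,1\{|\vartheta|>\vartheta_0\}\big).
\]
\end{lemma}

\begin{proof}
Divide both sides by $\{F_1(J)F_2(J)F_1(J')F_2(J')/24\}^2$. Let $P$ and $P'$ be the word probabilities in \eqref{facts} for $F_1,F_2$ conditioned on $J$ and on $J'$, with distances $\kappa$ and $\kappa'$. The plain product becomes $y=(1-3\kappa)(1-3\kappa')\in(0,1]$. The first two active terms become reciprocals of each other. So the left side is at least
\[
f=\tfrac34+\tfrac18(p_+e^{-4\vartheta}+p_-e^{4\vartheta}),\qquad
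p_+=36P(1122)P'(1122),\quad p_-=36P(2211)P'(2211).
\]

On any interval, the integral of $\diamond$ is the geometric mean of those of $11$ and $22$. By the arithmetic--geometric mean inequality, replacing the two outer diamonds of the switch by $\{e^{-2\vartheta}(11,22)+e^{2\vartheta}(22,11)\}/2$ cannot decrease the integral. Neither can the subsequent replacement of the two inner diamonds by $\{e^{-2\vartheta}(22,11)+e^{2\vartheta}(11,22)\}/2$. Applied to the conditioned distributions, this gives $y\le(2+p_+e^{-4\vartheta}+p_-e^{4\vartheta})/4$. Hence
\[
f\ge(1+y)/2\ge y .
\]

Next, $p_\pm\ge cy^4$. Indeed, let $X$ and $Y$ be draws with labels $1$ and $2$ in $J$. Every word of $\diamond\diamond$ has a $1$ before a $2$, so $\PP(X<Y)\ge(1-3\kappa)/6$. Two applications of Cauchy--Schwarz give $P(1122)\ge\PP(X<Y)^4$. The other three probabilities are bounded in the same way.

If the lemma failed, there would be a sequence with $|\vartheta|>\vartheta_0$ and $\log(f/y)=o(|\vartheta|)$. Along a subsequence, $|\vartheta|$ is bounded or tends to infinity. In the first case $f/y\to1$, so $y\to1$ and $p_\pm\to1$ by \eqref{facts}. Then $\liminf f\ge(3+\cosh4\vartheta_0)/4>1$, a contradiction. In the second case $f\ge3/4$ forces $y=e^{-o(|\vartheta|)}$, and $f\ge cy^4e^{4|\vartheta|}$ is again a contradiction.
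\end{proof}

The third device steers $T$ to a prescribed value. For $k<K$ and an integer $|j|\le10$, let $\beta_j$ be uniform on the words with $10+j$ letters $k$ and $10-j$ letters $K$. Then
\[
I_J(\beta_j)=F_k(J)^{10+j}F_K(J)^{10-j}/20! .
\]
A \emph{lever} of span $\ell$ is a pair of subwords of length $20$ whose first positions are $\ell$ apart. In state $j$ it is filled by $(\beta_{-j},\beta_j)$, and state $0$ is its \emph{plain} filling. State $j$ multiplies the plain integral by $e^{jy}$, where $y$ depends only on $F$ and the two intervals. It displaces $T_k$ and $-T_K$ by $j\ell$ plus a bounded centered error, and this error vanishes when $|j|=10$.

Let $\ell^*$ be the power of two in $(n/16,n/8]$. For each $k<K$, take $s=\lceil C_1\sqrt n\rceil$ levers with spans $\ell_1=32$ and $\ell_{i+1}=\min(2\ell_i,\ell^*)$. The constant $C_1$ is chosen below.

\begin{lemma}
\label{lever}
For each $t\in\mathbb R^K$ with $\sum_kt_k=0$ and $\max_k|t_k|\le sn/32$, there are random fillings $C_t^-$ and $C_t^+$ of the levers, not depending on $F$, with the following properties.
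\begin{itemize}
\item[(a)] $C_0^-$ is the plain filling. $C_t^+$ displaces $T$ by $t+O(\log n)$. Given the lever states, $C_t^-$ displaces $T$ by $t+O(1)$ plus a sum of $O(\sqrt n)$ independent bounded centered errors.
\item[(b)] Given $F$ and the intervals of the levers, there are $\theta\in\mathbb R^K$ and $\Lambda\ge1$, not depending on $t$, such that the integrals relative to the plain filling satisfy
\[
e^{\theta\cdot t}\le\operatorname{val}(C_t^-)\le\Lambda e^{\theta\cdot t},\qquad \operatorname{val}(C_t^+)\ge\Lambda^2e^{\theta\cdot t}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Treat each $k<K$ independently, and set $\theta_K=0$. A state vector $j\in\mathbb Z^s$ has relative integral $e^{j\cdot y}$ and mean displacement $j\cdot\ell$. Let $u\in\mathbb R^s$ be constant on the levers of span $\ell^*$ and zero elsewhere, with $u\cdot\ell=1$. At least $s/2$ levers have this span, so the entries of $t_ku$ lie in $[-1,1]$. Use the basis
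\[
a_1=e_1,\qquad a_i=e_i-(\ell_i/\ell_{i-1})e_{i-1}\quad(i\ge2),
\]
where the $e_i$ are the unit vectors. We have $a_i\cdot\ell=0$ for $i\ge2$. In each coordinate, the absolute entries of the $a_i$ sum to at most $3$.

For $C_t^-$, expand $t_ku$ in this basis and round each coefficient to an adjacent integer, independently and without bias. A centered $\epsilon\in[-1,1]$ satisfies $1\le\E e^{\epsilon x}\le\cosh x$. This gives the bounds on $\operatorname{val}(C_t^-)$, with $\theta_k=u\cdot y$ and with $\Lambda$ the product over $k$ of $\prod_i\cosh(a_i\cdot y)$.

For $C_t^+$, add $\sum_i(\epsilon_i+\epsilon_i')a_i$ to the rounded vector, using independent fair signs. Over all $k$, this multiplies the value by $\Lambda$. The states stay in $[-10,10]$, and $j\cdot\ell=t_k+O(1)$. Then, as long as two levers of span $\ell^*$ have states in $(-10,10)$, add $(1,-1)$ or $(-1,1)$ to them with equal probability. This bounded martingale stops almost surely and preserves $j\cdot\ell$. By Jensen's inequality it does not decrease the value. At the end only $O(\log n)$ levers have $|j_i|<10$, which proves (a).
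\end{proof}

\subsection{An Exchange Across the Critical Boundary}

Fix the parameters
\[
m=\lfloor n^{0.9}\rfloor,\qquad m'=\lfloor n^{0.53}\rfloor,\qquad B=\lfloor n^{0.3}\rfloor,\qquad \Delta=n^{0.26}.
\]
Define $b>0$ by $\|b\nu\|=c_n$, so that $b\asymp n^{3/2}$. In the first quarter of the positions, fix one \emph{large} block of length $m$ and $B$ \emph{small} blocks of length $m'$, no two adjacent. The large block uses the cutoff $D_0=\sqrt m\log n$, and the small blocks use the cutoff $\infty$. We also use $B$ switches and the levers of Lemma~\ref{lever}. We call these \emph{devices} and regard them as labeled. There are $O(\sqrt n)$ devices, and each may start at any position in $(n/2,3n/4]$.

A \emph{pattern} for a device $e$ is an assignment of letters to its positions with the same total letter counts as its plain filling. Let $N_e\asymp n$ be $n/4$ times the product of the $\pi_k$ over those letters. Call $w\in\W$ \emph{regular} if the following hold.
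\begin{itemize}
\item Every letter has frequency at least $\pi_0/2$ in every block, and the large block has $D\le D_0/2$.
\item For each device $e$, each of its patterns occurs in $w$ at $N_e\pm\sqrt n\log n$ of the allowed starting positions.
\end{itemize}
The fraction of irregular words is negligible. For the first condition this follows from Hoeffding's inequality for sampling without replacement \cite{Hoeffding}. For the second, each count has mean $N_e+O(1)$ and changes by $O(1)$ under a transposition, so the bounded differences inequality for random permutations applies \cite{McDiarmid}. Finally, call $w$ \emph{inner} if $\|T(w)\|\le c_n/3$.

\begin{lemma}
\label{core}
There are a constant $C_2$ and functions $d$ and $\rho_0\ge0$ on $\W$ such that
\begin{itemize}
\item[(a)] $\avg{d-\rho_0}=0$, $d-\rho_0\succeq0$, and $\avg{\rho_0}$ is negligible;
\item[(b)] $0\le\varphi+d\le1$ everywhere, and $n^{-C_2}\le d\le1/2$ on inner regular words.
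\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: templates.} Take an inner regular word. Place every device at a location where the word shows one of its plain patterns, so that no two of their subwords overlap or are adjacent. Erase the devices and the blocks, remembering their locations and the letter counts of each block. We call the result a \emph{template}.

Fix a template. Let $\bar T$ be the mean of $T$ when the blocks are uniform and the devices are plain. Its entries are multiples of $1/2$ and are $O(n^{3/2})$. Let $x$ denote a choice of block words and switch fillings. Let $\zeta(x)$ be the sum of $T$ over the block words, plus the displacements of the switches if they are active. We use only large-block words with $D\le D_0+20$, so
\[
|\zeta(x)|\le C(mD_0+Bm'^2)\le n^{1.4}.
\]
For a \emph{target} $t$ with $\sum_k t_k=0$ and $\|t\|\le2c_n$, let $x^\pm(t)$ be the distribution on $\W$ obtained by filling the levers with $C^\pm_{t-\bar T-\zeta(x)}$. We choose $C_1$ large enough for Lemma~\ref{lever} to apply in all these cases.

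\emph{Step 2: three measures.} Define $R$, $M$ and $A$, each of total mass one, by making the following choices independently. The weights on each block are normalized to sum to one.
\begin{itemize}
\item For $R$, the large block has weights $r$, the small blocks have weights $1-q$, and the switches are plain. The target is $\pm(b+\Delta)\nu$ with a fair sign, and we use $x^-(t)$.
\item For $M$, the large block has weights $r$, the small blocks are uniform, and the switches are plain. The target is uniform on $\{t\in(\mathbb Z/2)^K:\sum_kt_k=0,\ \|t\|\le c_n/2\}$, and we use $x^-(t)$.
\item For $A$, the small blocks are uniform, the switches are active, and $t=\pm(b-\Delta)\nu$ with a fair sign. A large-block word $v$ contributes
\[
\frac{1}{\sum_{v'} r(v')}\Big\{\big(r+\varepsilon mq-m^41_\partial\big)(v)\,x(t)+\tfrac12m^41_\partial(v)\big(x(t+\nu)+x(t-\nu)\big)\Big\}.
\]
Terms with positive coefficients use $x^+$, and terms with negative coefficients use $x^-$. The constant $\varepsilon>0$ is chosen by Lemma~\ref{block}(a) so that $r+\varepsilon mq\ge r/2$ outside $\partial$.
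\end{itemize}
Write $A=A_+-A_-$ according to the signs of the coefficients. The measure $A_-$ involves only $v\in\partial$, so its mass is negligible by Hoeffding's inequality. By Lemma~\ref{lever}(a), $A_+$ and $M$ are supported on $\{\|T\|<c_n\}$. Under $R$, the difference $T-t$ is $O(1)$ plus a sum of $O(\sqrt n)$ conditionally independent bounded centered errors. Since $\Delta=n^{0.26}$, the part $R_-$ of $R$ on $\{\|T\|\le c_n\}$ has negligible mass. Put $R_+=R-R_-$.

\emph{Step 3: the power inequality.} With $\eta=n^{-4}$, we claim that
\begin{equation}
\label{exchange}
(1-\eta)A+\eta M-R\succeq0 .
\end{equation}
Fix the integration variables of all letters that were not erased. This fixes the intervals of all blocks and devices, and hence $\theta$ and $\Lambda$. Write $\mathcal I$ for the remaining integral. Let $Z$ be the product of $e^{-\theta\cdot\bar T}$, the plain integrals of all devices, $[r]$ for the large block, $[1-q]$ for each small block, and the normalizing factors of the blocks. Because $\zeta$ is additive, Lemma~\ref{lever}(b) gives
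\[
\mathcal I(R)\le ZX,\qquad X=\Lambda\cosh((b+\Delta)\vartheta).
\]
For a small block, Lemma~\ref{block} gives $[1-q]\le(1+C/m')[1]$ always, and $[1-q]\le(1-c\min(m'\vartheta^2,1))[1]$ if $|\vartheta|\le\vartheta_0$. The targets of $M$ are symmetric about zero. Hence $\mathcal I(M)\ge Z$ when $|\vartheta|\le\vartheta_0$.

In $A$, we obtain a lower bound by replacing the value of each lever filling $C^\pm_{t'}$ by $\Lambda^2e^{\theta\cdot t'}$. This holds for negative coefficients too, since $\Lambda\le\Lambda^2$. The sum then factorizes, and the large block contributes
\[
[r]+\varepsilon m[q]+m^4(\cosh\vartheta-1)[1_\partial].
\]
If $|\vartheta|\le\vartheta_0$, this is at least $(1+c\min(m^2\vartheta^2,m))[r]$, because the boundary loss from Lemma~\ref{block}(b) is at most $Cm^3\vartheta^2[1_\partial]$. If $|\vartheta|>\vartheta_0$, it is at least $[r]/2$ by Lemma~\ref{block}(a). Including the small blocks and Lemma~\ref{switch}, we obtain $\mathcal I(A)\ge Z\Lambda^2\Gamma\cosh((b-\Delta)\vartheta)$, where
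\[
\Gamma=\begin{cases}
\big(1+c\min(m^2\vartheta^2,m)\big)\exp\big(cB\min(m'\vartheta^2,1)\big),&|\vartheta|\le\vartheta_0,\\
\frac14\exp(cB|\vartheta|),&|\vartheta|>\vartheta_0 .
\end{cases}
\]
For every $\vartheta$,
\[
\Gamma\ge\big(1+\min(\vartheta^2,1)\big)\,\frac{\cosh((b+\Delta)\vartheta)}{\cosh((b-\Delta)\vartheta)} .
\]
To check this, note that the logarithm of the ratio is at most $2\Delta|\vartheta|\min(1,2b|\vartheta|)$. If $|\vartheta|\le1/\Delta$, the right side is at most $1+C\min(\Delta b\vartheta^2,1)$, and $\Delta b=O(n^{1.76})=o(m^2)$. If $|\vartheta|>1/\Delta$, use $m'\vartheta^2\ge1$ and $\Delta=o(B)$.

It follows that $\mathcal I(A)\ge ZX(1+\Omega)$, where $\Omega=\Lambda-1+\min(\vartheta^2,1)$. When $|\vartheta|>\vartheta_0$, we have $(1-\eta)(1+\Omega)\ge1$, so already $(1-\eta)\mathcal I(A)\ge\mathcal I(R)$. Otherwise, note that
\[
1-1/X\le\Lambda-1+\min\big(1,(b+\Delta)^2\vartheta^2\big)\le Cn^3\Omega .
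\]
This gives $(1-\eta)X(1+\Omega)+\eta\ge X$. Integrating over the fixed variables proves \eqref{exchange}.

\emph{Step 4: summing over templates.} Give each distinct template the weight $V/\prod_eN_e$, where $V$ is the number of joint arrangements of its blocks. Denote weighted sums over templates by hats.

First, $\hat M(w)\ge n^{-C}$ for every inner regular $w$. Let $f_e$ be the number of plain patterns of device $e$. Place the devices one at a time, noting that each earlier device excludes $O(1)$ locations. The number of templates obtained from $w$ is at least
\[
\prod_e(f_eN_e-C\sqrt n\log n)\ge n^{-C}\prod_ef_eN_e ,
\]
because there are $O(\sqrt n)$ factors. For each such template, let $x$ be the filling shown by $w$. The target $t=\bar T+\zeta(x)=T(w)+O(\sqrt n)$ has probability at least $n^{-C}$ under $M$, and it leaves the levers plain. Also $r=1$ on the large block of $w$. Thus $M(w)\ge n^{-C}/(V\prod_ef_e)$, and the claim follows.

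Second, $\hat A_+$, $\hat M$ and $\hat R$ are at most $n^C$ at every word $w$. Each joint block arrangement has coefficient at most $n^C/V$, since $(1+C/m')^B\le2$. The lever parameter $t-\bar T-\zeta(x)$ takes at most $n^C$ values over all templates. So there are at most $n^C$ probability distributions $P_i$ on lists of device patterns, independent of the template, such that each of $A_+(w)$, $M(w)$ and $R(w)$ is at most
\[
\frac{n^C}{V}\sum_iP_i(\text{the patterns that $w$ shows at the devices of the template}).
\]
A template that contributes at $w$ is determined by $w$ and the device locations. If there is one, then the second half of $w$ differs from that of a regular word in $O(\sqrt n)$ positions. A given list of patterns therefore occurs at no more than
\[
\prod_e(N_e+C\sqrt n\log n)\le n^C\prod_eN_e
\]
lists of locations. Summing first over locations and then over patterns proves the claim.

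The bound on $\hat M$ shows that the total weight of the templates is at most $n^C|\W|$. Hence $\avg{\hat A_-}$ and $\avg{\hat R_-}$ are negligible. For a sufficiently large constant $C_3$, put
\[
d=n^{-C_3}\big((1-\eta)\hat A_++\eta\hat M-\hat R_+\big),\qquad
\rho_0=n^{-C_3}\big((1-\eta)\hat A_-+\hat R_-\big).
\]
Part (a) follows from \eqref{exchange}. We have $|d|\le1/2$, and $d$ is positive only where $\|T\|<c_n$ and negative only where $\|T\|>c_n$. Together with the lower bound on $\hat M$, this proves (b).
\end{proof}

\subsection{Paying for a Rare Event}

\begin{lemma}
\label{pay}
Let $\mathcal G\subset\W$ contain all but $n^{-12}|\W|$ of the inner words. Let $p>0$, and let $\rho\ge0$ satisfy $\avg\rho\le p$. There is a function $g$ supported on $\mathcal G$ such that
\[
|g|\le n^{C_4}p,\qquad \avg{\rho+g}=0,\qquad \rho+g\succeq0,
\]
where $C_4$ is a constant. Moreover, $\E_F(\rho+g)>0$ if the $F_k$ are not all equal and every word has positive probability.
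\end{lemma}

\begin{proof}
Call two words \emph{neighbors} if one arises from the other by moving at most five letters. A word has at most $n^{10}$ neighbors, and their values of $T$ differ from its own by $O(n)$. Let $\mathcal B$ consist of the words whose neighbors all lie in $\mathcal G$. Put $H_k=F_k-F_1$ and $\kappa=\max_{k,l}\int H_k^2\,dF_l$. By \eqref{facts}, $\kappa>0$ under every alternative.

\emph{Step 1: a function with nonnegative mean.} For $k\ne1$ and any $l$, consider the combination of five-letter words
\[
u_{kl}=4\,(kk\,l\,11)+4\,(11\,l\,kk)-2\,(1k+k1)\,l\,(1k+k1).
\]
Expanding the square of $H_k=F_k(1-F_1)-F_1(1-F_k)$ gives $I(u_{kl})=\int H_k^2\,dF_l$. From $w\in\mathcal B$, delete two $1$s, two $k$s and one further $l$. The remaining word $w'$ has $I(w')\ge I(w)$. By the shuffle identity \cite{Ree}, the sum of all interleavings of $w'$ with $u_{kl}$ has integral $I(w')I(u_{kl})$. It involves only neighbors of $w$. Summing over $w$, $k$ and $l$ gives a function $\sigma$ supported on $\mathcal G$ with
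\begin{equation}
\label{sigma}
|\sigma|\le n^C,\qquad\avg\sigma=0,\qquad \E_F\sigma\ge\kappa\,\PP_F(\mathcal B).
\end{equation}

\emph{Step 2: matching adjacent pairs.} Let $\Phi(w)$ be the vector of all indicators $1\{w_iw_{i+1}=kl\}$. Prescribe the letters in positions $i-1,\ldots,i+2$, omitting positions outside the word. At least $c|\W|$ words show these letters and belong to $\mathcal B$ both before and after positions $i$ and $i+1$ are swapped.

To see this, note that the chi-square limit of $\|T\|^2$ gives null probability at least $c$ to $\{\|T\|\le c_n/5\}$. At most four transpositions with randomly chosen partners turn a uniform word into a uniform word showing the prescribed letters, and they change $T$ by $O(n)$. So at least $c|\W|$ words show these letters and have $\|T\|\le c_n/4$. Requiring membership in $\mathcal B$ before and after the swap removes at most $2n^{-2}|\W|$ of them.

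Any word can be reached from any word of $\mathcal B$ by at most $n^2$ adjacent swaps. The change in $\Phi$ caused by a swap depends only on its position and the four letters around it. It therefore equals the difference of the means of $\Phi$ over two subsets of $\mathcal B$, each of size at least $c|\W|$. Start from a uniform word of $\mathcal B$, add up these differences along a path to $w$, and average over $w$ with weights $\rho(w)$. We obtain a function $f$ supported on $\mathcal B$ with
\begin{equation}
\label{match}
|f|\le Cn^2p,\qquad\avg{f\Phi}=\avg{\rho\Phi},\qquad\avg f=\avg\rho .
\end{equation}

\emph{Step 3: expansion near the null.} Suppose $\kappa\le n^{-7}$. By \eqref{facts}, $\delta=\max_k\sup|H_k|=O(n^{-7/3})$. Let $L^*$ be the maximum of $L(v)$ over all words of length at most $n$. Replace the measures by $F_1$ one at a time, integrating each replaced variable between its neighbors. This gives $|L(v)-1|\le2n^2\delta L^*$. Hence $1/2\le L\le2$ on all such words.

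Now expand $L(w)$ using $dF_k=dF_1+dH_k$. The terms with no $H$, one $H$, or two adjacent $H$s add up to a linear function of $\Phi(w)$. Group the other terms by the first position $i$ carrying an $H$ and the first position $j\ge i+2$ carrying an $H$. Each group sums to one integral, with $dH$ at $i$ and $j$ and one of the measures $dF_k$ at every other position.

Integrating out $z_i$ and $z_j$ gives a product of two increments. It is bounded by the sum of $H^2$ at no more than four neighboring points. In each resulting integral, drop the order constraint on the point where $H^2$ is evaluated. That integral is at most $2\kappa/(n-3)!$. Thus $L(w)$ is a linear function of $\Phi(w)$ up to an error $O(n^5\kappa)$. By \eqref{match}, and since $\PP_F(\mathcal B)\ge c$ here,
\[
\E_F(\rho-f)\ge-Cn^7p\,\kappa\,\PP_F(\mathcal B).
\]

\emph{Step 4: conclusion.} If instead $\kappa>n^{-7}$, then $\rho\ge0$ gives
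\[
\E_F(\rho-f)\ge-Cn^2p\,\PP_F(\mathcal B)\ge-Cn^9p\,\kappa\,\PP_F(\mathcal B).
\]
By \eqref{sigma}, the function $g=n^{10}p\,\sigma-f$ has all the stated properties.
\end{proof}

\subsection{Proofs of the Main Results}

\thmOne*
\begin{proof}
Take $d$ and $\rho_0$ from Lemma~\ref{core}, and let $\gamma=\max(13,C_2+C_4+1)$. Put
\[
\rho=\rho_0+1_E(1-\varphi-d).
\]
Then $\rho\ge0$ and $\avg\rho\le2n^{-\gamma}$. Apply Lemma~\ref{pay} with $p=2n^{-\gamma}$, and with $\mathcal G$ the set of inner regular words outside $E$. Define
\[
\psi=\varphi+d+1_E(1-\varphi-d)+g .
\]
On $E$ we have $\psi=1$. On $\mathcal G$ we have $\varphi=0$ and $|g|\le n^{-C_2}\le d\le1/2$. Everywhere else $\psi=\varphi+d$. So $0\le\psi\le1$. Finally,
\[
\psi-\varphi=(d-\rho_0)+(\rho+g),
\]
and both summands have null mean zero and are $\succeq0$. If the densities are positive on a common interval, every word has positive probability, and Lemma~\ref{pay} gives the strict inequality.

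For Corollary~\ref{cor1}, apply the given test to about $C\log n$ disjoint random subsamples and take a majority vote. Its conditional rejection probability given $w$ is a rank test $\chi$. By Hoeffding's inequality, both of its errors are at most $n^{-\gamma}/2$ when $C$ is large. By Markov's inequality, $E=\{\chi\ge1/2\}$ has null probability at most $n^{-\gamma}$, and probability at least $1-n^{-\gamma}$ on $\mathcal F$.
\end{proof}

\thmTwo*
\begin{proof}
Domination follows from Theorem~\ref{thm1}. The statistic $\Dcov_n$ is $n^{-2}$ times the trace of the product of the two doubly centered distance matrices. Here the distances are
\[
|i-j|=\sum_t(1\{i\le t\}-1\{j\le t\})^2\qquad\text{and}\qquad \sqrt2\,(1-1\{w_i=w_j\}).
\]
Centering them gives
\[
\Dcov_n(\mathbf U,\mathbf V)=\frac{2\sqrt2}{n^2}\sum_{k,t}S_k(t)^2 .
\]
Under the null, Hoeffding's inequality gives $D(w)\le C\sqrt{n\log n}$ with probability at least $1-n^{-\gamma}$. So $E$ contains every word with $\Dcov_n\ge C'\log n$, for some constant $C'$.

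Under an alternative, with probability tending to one uniformly in $F$, every empirical distribution function is within $\epsilon_n=\sqrt{\log n/n}$ of its population version. At the $t$th pooled order statistic $z_t$, we then have
\[
S_k(t)/n_k=(F_k-\bar F)(z_t)+O(\epsilon_n),\qquad \bar F(z_t)=t/n+O(\epsilon_n).
\]
The difference $F_k-\bar F$ is a function of $\bar F$ with Lipschitz constant at most $1/\pi_0$. Comparing the sum over $t$ with its integral gives $\sqrt{\Dcov_n/n}\ge c\operatorname{dist}(F)-C\epsilon_n$. Thus $w\in E$ whenever $\operatorname{dist}(F)$ exceeds a large enough multiple of $\epsilon_n$. For a fixed alternative, $\operatorname{dist}(F)$ is bounded away from zero by \eqref{facts}.
\end{proof}

\thmThree*
\begin{proof}
Write $u_i^{(k)}$ for the observations, and let $Z_k=\sqrt{12/n_k}\sum_i(u_i^{(k)}-1/2)$. Let $\Pi$ be the projection onto the orthogonal complement of $(\sqrt{\pi_k})_k$. For a unit vector $a$ in the range of $\Pi$, consider the alternative with densities
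\[
1+a_k\sqrt{12/n_k}\,(u-1/2),\qquad 0<u<1 .
\]
By Taylor expansion, its log likelihood ratio is $a\cdot Z-1/2$ up to an error $O(n^{-1/2})$ in $L^2(\PP_0)$.

The statistic $T_k$ is a sum of terms $\operatorname{sgn}(u-u')/2$ over pairs of observations. The H\'ajek projection of such a term is $u-u'$, and the remainders for distinct pairs are uncorrelated. It follows that $\|T\|=|\Pi Z|+O(n^{-1/2})$ in $L^2(\PP_0)$.

Let $\bar L$ be the average likelihood ratio over uniform $a$. Let $\Psi(x)=e^{-1/2}\E_a\cosh(x\,a\cdot a_0)$, where $a_0$ is any unit vector in the range of $\Pi$. The likelihood ratios have bounded second moments. By \cite{Hoeffding}, $|Z|$ and $\|T\|$ have bounded exponential moments of every fixed order. Using $|e^x-e^y|\le|x-y|(e^x+e^y)$ and Cauchy--Schwarz, we get
\[
\E_0\big|\bar L-\Psi(\|T\|)\big|\le Cn^{-1/2}.
\]
Domination gives $\E_0(\psi-\varphi)(\bar L-\Psi(c_n))\ge0$. As $\Psi$ is increasing on $[0,\infty)$, the product $(\psi-\varphi)(\Psi(\|T\|)-\Psi(c_n))$ is never positive. Therefore
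\[
\E_0\,|\psi-\varphi|\,\big|\Psi(\|T\|)-\Psi(c_n)\big|\le Cn^{-1/2}.
\]
Where $\|T\|$ is more than $n^{-1/4}$ from $c_n$, the second factor is at least $cn^{-1/4}$. The remaining event has probability $O(n^{-1/4})$. Indeed, Chebyshev's inequality lets us replace $\|T\|$ by $|\Pi Z|$ and double the width. The Berry--Esseen theorem then lets us replace the independent $Z_k$ by normal variables one at a time, since $\{|\Pi z|\le x\}$ is an interval in each coordinate. This proves the first assertion.

For the second, let $F_1^{(n)}$ have density $1+\frac12\sqrt{\log n/n}\,\cos(2\pi u)$ on $(0,1)$, and let the other groups be uniform. Then $\operatorname{dist}(F^{(n)})\ge c\sqrt{\log n/n}$. The likelihood ratio has second moment $(1+\log n/(8n))^{n_1}\le n^{1/8}$, so Cauchy--Schwarz gives
\[
\big|\E_{F^{(n)}}(\psi-\varphi)\big|\le\big(Cn^{-1/4}n^{1/8}\big)^{1/2}\to0 .
\]
All $K$ densities are symmetric about $1/2$, so $T$ has mean zero. They also converge uniformly to the uniform density, so the H\'ajek projection gives $T$ the same normal approximation as under the null. Hence $\E_{F^{(n)}}\varphi-\avg\varphi\to0$, which completes the proof.
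\end{proof}

\end{document}
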